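\documentclass[conference,letterpaper]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amsthm,amsfonts,amssymb}
\usepackage[mathscr]{euscript}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\begin{document}
\title{A Short Proof of the Rameshwar--Kashyap Lower Bound for Input-Driven Finite-State Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper concerns the lower bound of Rameshwar and Kashyap on the capacity of a finite-alphabet input-driven finite-state channel whose initial state is fixed and known at both ends. Their theorem expresses the bound both as a limit of finite-horizon maxima and as a supremum of long-run averages. We prove the whole theorem by two elementary averaging arguments and the chain rule, with no connectivity or indecomposability assumption. The proof also shows that both expressions equal the maximum of $I(X;Y|S)$ over stationary state--input distributions on the reachable states. The graph-based bound and the bounds for runlength-limited inputs from the same work then follow in a few lines each.
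\end{abstract}

\section{Introduction}

A finite-state channel (FSC) is called input-driven if its state can be computed recursively from the initial state and the inputs. Finite-alphabet channels with finite intersymbol interference are examples, as are discrete memoryless channels (DMCs) whose inputs obey a $(d,k)$-runlength-limited (RLL) constraint. No single-letter capacity formula is known for this class, so bounds that can be evaluated are of interest.

An early bound of this kind, for the binary symmetric channel (BSC) with RLL inputs, is due to Zehavi and Wolf \cite{ZW88}. Rameshwar and Kashyap \cite[Thm.~III.1]{RK} gave a bound for all input-driven FSCs with known initial state. Their theorem consists of an inequality, which they obtain from the conservation law for directed information, and an exchange of limit and maximum, which turns the bound into the value of a dynamic programming (DP) problem.

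The exchange is the substantial part, and for it \cite{RK} refers to the arguments of Permuter, Cuff, Van Roy and Weissman \cite[Lemma~4]{PCVW}. These treat the worst initial state, using a superadditivity theorem and a concatenation of optimal blocks. They then pass to a known initial state, for strongly connected channels, by a hitting-time estimate, and to a smaller class of inputs by induction. In \cite{RK}, the final restriction to inputs that depend on the past only through the state is justified as an inequality.

We give a proof that needs none of these steps. The idea is to compare both sides of the exchange with one single-letter quantity $\rho$. Averaging over time shows that no input does asymptotically better than $\rho$. Averaging over a stationary distribution exhibits finitely many inputs whose weighted mean performance tends to $\rho$. Each one of positive weight must then achieve $\rho$. This gives the existence of the limit, the exchange, and the restriction of the input class together, and it uses no convergence theorem for Markov chains.

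The ingredients have precedents. Time averaging is the occupation-measure method of stochastic control \cite{Borkar}. Its closest use in information theory is the converse of Shemuel, Sabag and Permuter \cite{NOST} for feedback channels whose state is driven by the output; see also \cite{Atay} and \cite[Sec.~4.2.1]{Tsur}. Their capacity theorem assumes a connected channel. In control theory, an optimal stationary policy--distribution pair is known to give an optimal policy from almost every initial state, as a consequence of the ergodic theorem; see \cite[Prop.~11.4.4]{HL} and \cite[Eq.~(2.1)]{Yu}. Steering the channel to a desired state appears in \cite[Lemma~2]{PCVW}. Our contribution is to combine these ideas so that a single inequality, \eqref{eq:squeeze} below, takes the place of both superadditivity and the ergodic theorem. None of the results in this paragraph is assumed.

Section~\ref{sec:notation} fixes the model, and Section~\ref{sec:results} states the theorem. Sections~\ref{sec:DP} and \ref{sec:examples} draw its consequences for the DP problem and for RLL input-constrained (RIC) channels. The proof is in Section~\ref{sec:mainproof}, which can be read directly after Section~\ref{sec:results}. Section~\ref{sec:conc} concludes.

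\section{Notation and Preliminaries}\label{sec:notation}

We first describe the channel and the quantities to be compared.

\subsection{Notation}

We write $X^N=(X_1,\ldots,X_N)$ for a random vector and $x^N$ for a value of it. Logarithms are to base $2$, the binary entropy function is $h_b$, and $\bar a=1-a$.

\subsection{Channel Model}\label{sec:model}

The input, output and state alphabets $\mathscr{X},\mathscr{Y},\mathscr{S}$ are finite. To allow for input constraints, each state has a nonempty set of \emph{admissible} inputs, which may be all of $\mathscr{X}$. All words and distributions below use admissible inputs only. The initial state $s_0$ is fixed and known to the encoder and the decoder, and the channel is given by
\begin{equation}\label{eq:model}
s_t=f(s_{t-1},x_t),\quad P(y^N|x^N)=\prod_{t=1}^N W(y_t|x_t,s_{t-1}).
\end{equation}
States that cannot be reached from $s_0$ never occur, so \emph{we delete them from $\mathscr{S}$}. This loses no generality. We do not require that the channel can return to $s_0$.

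The capacity $C$ is the supremum of the rates achievable with vanishing error probability. The starting point of \cite{RK}, quoted there from \cite[Ch.~4.6]{Gallager}, is the formula
\begin{equation}\label{eq:cap}
C=\lim_{N\to\infty}\max_{P(x^N)}\frac1N I(X^N;Y^N).
\end{equation}
We use it in the last line of our proof. Section~\ref{sec:coding} shows how to avoid even this use.

An \emph{input distribution} is a sequence $P=\{P(x_t|x^{t-1})\}_{t\ge1}$. It is \emph{Markov} if $P(x_t|x^{t-1})=P_t(x_t|s_{t-1})$, where the kernel $P_t$ may vary with $t$. The objective in \cite{RK} is
\begin{align}
J_N(P)&:=\frac1N\sum_{t=1}^N I(X_t,S_{t-1};Y_t\mid X^{t-1})\notag\\
&\phantom{:}=\frac1N\sum_{t=1}^N I(X_t;Y_t\mid X^{t-1}).\label{eq:J}
\end{align}
The two forms agree because $X^{t-1}$ determines $S_{t-1}$. Since $J_N$ is a continuous function of the first $N$ kernels, it attains its maximum, both over all $P$ and over Markov $P$.

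\subsection{Balanced Distributions}

For a distribution $q$ on state--input pairs, let $I(q)$ denote $I(X;Y|S)$ under the joint law $q(s,x)W(y|x,s)$.

\begin{definition}
The distribution $q$ is \emph{balanced} if $f(S,X)$ and $S$ have the same law when $(S,X)\sim q$.
\end{definition}

The balanced distributions form a compact polytope. It is nonempty, as it contains the uniform distribution on the edges of any cycle in the state diagram. Since $I(q)$ is continuous, we may define
\begin{equation}\label{eq:rho}
\rho:=\max_{q\text{ balanced}} I(q).
\end{equation}

\section{Main Results}\label{sec:results}

Throughout, the channel is as in Section~\ref{sec:model}. In particular, $\mathscr{S}$ consists of the states reachable from $s_0$.

\begin{theorem}\label{thm:main}
For every input-driven FSC with finite alphabets and a fixed, known initial state,
\begin{align*}
C&\ge\lim_{N\to\infty}\ \max_{P\ \mathrm{Markov}}J_N(P)\\
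&=\sup_{P\ \mathrm{Markov}}\ \liminf_{N\to\infty}J_N(P)\ =\ \rho.
\end{align*}
The limit exists and the supremum is attained. Neither value changes if $P$ ranges over all input distributions.
\end{theorem}

\begin{remark}
The inequality and the first equality are \cite[Thm.~III.1]{RK}. The other assertions are by-products of the proof. As $I(q)=H(Y|S)-H(Y|X,S)$ is a concave function minus a linear one, \eqref{eq:rho} is a finite-dimensional concave maximization.
\end{remark}

A second bound in \cite{RK} lets the input depend also on a vertex $v$ of a finite ``$\mathscr{V}$-graph'', updated by a rule $v_t=\Phi(v_{t-1},x_t)$. A kernel $Q(x|s,v)$, supported on inputs for which $\Phi(v,x)$ is defined, induces a Markov chain on $\mathscr{S}\times\mathscr{V}$.

\begin{corollary}\label{cor:V}
Let $\pi$ be any stationary distribution of this chain. Under the joint law $\pi(s,v)Q(x|s,v)W(y|x,s)$,
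\[
C\ge\rho\ge I(X;Y|S,V).
\]
\end{corollary}

In a connected FSC every state is reachable, so the corollary contains \cite[Thm.~III.3]{RK}. It does not need the chain to be aperiodic or to have a single closed class. It also shows that the $\mathscr{V}$-graph bound never exceeds the bound of Theorem~\ref{thm:main}. Both results are proved in Section~\ref{sec:proofs}.

\section{DP Formulation}\label{sec:DP}

Theorem~\ref{thm:main} evaluates the DP problem of \cite[Thm.~III.2]{RK}. The state of that problem is the vector $\bigl(P(s_{t-1}|x^{t-1}):s_{t-1}\in\mathscr{S}\bigr)$, the action is a stochastic matrix $[P(x_t|s_{t-1})]$ chosen as a function of $x^{t-1}$, and the reward is $I(X_t,S_{t-1};Y_t\mid X^{t-1}=x^{t-1})$.

By \eqref{eq:model}, the DP state is the point mass at the channel state, and only the corresponding row of the action matters. The policies therefore generate exactly the input distributions $P$, and the expected reward at time $t$ is the $t$-th summand of \eqref{eq:J}. Hence the optimal average reward is $\sup_P\liminf_N J_N(P)=\rho$.

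\section{$(d,k)$-RIC Channels}\label{sec:examples}

We now recover the explicit bounds of \cite{RK} from \eqref{eq:rho}, without solving a Bellman equation.

For $0\le d<k<\infty$, the $(d,k)$-RLL constraint has states $0,\ldots,k$. Input $0$ is admissible in states $i<k$ and leads to $i+1$. Input $1$ is admissible in states $i\ge d$ and leads to $0$. For $k=\infty$, the states are $0,\ldots,d$ and the rules are the same, except that input $0$ leaves state $d$ unchanged.

\begin{theorem}\label{thm:RLL}
Consider a binary-input DMC with $(d,k)$-RLL inputs, and let $g(a)$ be the mutual information across the DMC when $\Pr[X=1]=a$. If $k=\infty$, then
\[
C\ge\rho=\max_{a\in[0,1]}\frac{g(a)}{ad+1}.
\]
If $k<\infty$, then, with $w_d=1$ and $w_i=\prod_{j=d}^{i-1}\bar a_j$,
\[
C\ge\rho=\max_{a_d,\ldots,a_{k-1}\in[0,1]}
\frac{\sum_{i=d}^{k-1}w_i\,g(a_i)}{d+\sum_{i=d}^{k}w_i}.
\]
\end{theorem}

\begin{proof}
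Describe $q$ by its state marginal $\pi$ and the probabilities $a_i$ of input $1$ in state $i$. Then $I(q)=\sum_i\pi(i)g(a_i)$, and states with a forced input contribute zero.

For $k=\infty$, balance means that $\pi(i)=a_d\pi(d)$ for all $i<d$, so that $\pi(d)=1/(a_dd+1)$.

For $k<\infty$, balance means that $\pi(i+1)=\bar a_i\pi(i)$ for all $i<k$; the equation at state $0$ follows from the others. Since $a_i=0$ for $i<d$, the vector $\pi$ is proportional to $(1,\ldots,1,w_d,\ldots,w_k)$, with $d$ entries preceding $w_d$. Substituting in \eqref{eq:rho} gives both formulas.
\end{proof}

For the BSC($p$), we have $g(a)=h_b(ap+\bar a\bar p)-h_b(p)$, which yields \cite[Thms.~V.1, V.2]{RK}. As noted there, the case $k<\infty$ agrees with \cite[Lemma~5]{ZW88}.

For the binary erasure channel with erasure probability $\epsilon$, we have $g(a)=\bar\epsilon\,h_b(a)$, so $\rho$ is $\bar\epsilon$ times its value at $\epsilon=0$. At $\epsilon=0$, we have $NJ_N(P)=H(X^N)$, whose maximum is the logarithm of the number of admissible words. Thus $\rho=\bar\epsilon\,C_{d,k}$, where $C_{d,k}$ is the noiseless capacity of the constraint. This yields \cite[Thms.~V.3, V.4]{RK}.

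\section{Proofs}\label{sec:proofs}

\subsection{The Main Theorem and Its Corollary}\label{sec:mainproof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $M_N$ be the maximum of $J_N$ over all input distributions.

\emph{Step 1: Averaging over time.}
Take an input attaining $M_N$, and let $T$ be uniform on $\{1,\ldots,N\}$ and independent of $(X^N,Y^N)$. Put $(S,X,Y)=(S_{T-1},X_T,Y_T)$ and $U=(T,X^{T-1})$, and let $q_N$ be the law of $(S,X)$. Then $S$ is a function of $U$, and the law of $Y$ given $(U,X)$ is $W(\cdot|X,S)$. Hence
\begin{align*}
M_N=I(X;Y|U)&=H(Y|U)-H(Y|X,S)\\
&\le H(Y|S)-H(Y|X,S)=I(q_N).
\end{align*}
The laws of $S=S_{T-1}$ and $f(S,X)=S_T$ are averages of $N$ terms with $N-1$ terms in common, so they differ by at most $1/N$ at each state. Every limit point of $(q_N)$ is therefore balanced. By compactness and the continuity of $I(q)$,
\begin{equation}\label{eq:upper}
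\limsup_{N\to\infty}M_N\le\rho.
\end{equation}

\emph{Step 2: Averaging over states.}
Let $q(s,x)=\pi(s)Q(x|s)$ attain $\rho$, with $Q(\cdot|s)$ arbitrary when $\pi(s)=0$. Let $K$ be the state transition matrix under $Q$, and let $r(s)\ge0$ be the mutual information across $W(\cdot|\cdot,s)$ with input law $Q(\cdot|s)$. With $\pi$ a row vector and $r$ a column vector, our choice of $q$ says that
\[
\pi K=\pi,\qquad \pi r=\rho.
\]

Put $L=|\mathscr{S}|$. For each state $s$, fix a word of length $m_s<L$ that leads from $s_0$ to $s$. Let $P^s$ be the input distribution that sends this word and uses $Q$ from then on. It is Markov. Under $P^s$, the first $m_s$ summands in \eqref{eq:J} vanish, and the summand with $t=m_s+j+1$ is $\mathbb{E}[r(S_{t-1})]=(K^jr)(s)\ge0$. So, for $N>L$,
\[
\sum_s\pi(s)J_N(P^s)\ge\frac1N\sum_{j=0}^{N-L-1}\pi K^jr=\Bigl(1-\frac LN\Bigr)\rho.
\]
Since $J_N(P^s)\le M_N$ for every $s$, this gives
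\begin{equation}\label{eq:squeeze}
0\le\sum_s\pi(s)\bigl[M_N-J_N(P^s)\bigr]\le M_N-\rho+\frac{L\rho}{N}.
\end{equation}
By \eqref{eq:upper}, the right side, being nonnegative, tends to $0$. Thus $M_N\to\rho$, and each of the nonnegative terms of the sum tends to $0$. Taking $P^*=P^s$ for any $s$ with $\pi(s)>0$, we get $J_N(P^*)\to\rho$.

\emph{Step 3: Conclusion.}
Whether $P$ ranges over Markov inputs or over all inputs,
\begin{gather*}
J_N(P^*)\le\max_PJ_N(P)\le M_N,\\
\lim_N J_N(P^*)\le\sup_P\liminf_NJ_N(P)\le\lim_N M_N.
\end{gather*}
So both expressions in the theorem equal $\rho$, and $P^*$ attains the supremum. Finally, the chain rule gives, for every $P$,
\[
I(X^N;Y^N)=\sum_{t=1}^N I(X_t;Y^N\mid X^{t-1})\ge NJ_N(P),
\]
and $C\ge\rho$ follows from \eqref{eq:cap}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:V}]
By stationarity, $(f(S,X),\Phi(V,X))$ has the same law as $(S,V)$, so the law $q$ of $(S,X)$ is balanced. Therefore
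\[
I(X;Y|S,V)=H(Y|S,V)-H(Y|X,S)\le I(q)\le\rho,
\]
and $\rho\le C$ by Theorem~\ref{thm:main}.
\end{proof}

\subsection{Avoiding the Capacity Formula}\label{sec:coding}

Formula \eqref{eq:cap} is usually stated for indecomposable channels. To make clear that no such hypothesis enters through it, we verify directly that every rate $0\le R<\rho$ is achievable. A reader who accepts \eqref{eq:cap}, as \cite{RK} does, can skip this subsection.

We use Shannon's threshold decoding argument \cite{Shannon57} and the strong law for Markov chains \cite[Thm.~1.10.2]{Norris}: along a finite irreducible chain, the time average of any real function converges almost surely to a constant.

Let $P_t$ be the kernels of $P^*=P^s$, and set
\[
\Lambda(x^N,y^N)=\prod_{t=1}^N\frac{W(y_t|x_t,s_{t-1})}{\sum_xP_t(x|s_{t-1})W(y_t|x,s_{t-1})}.
\]
Here the states are computed from $x^N$, and a factor with zero denominator is read as $0$. Summing over $x_N,x_{N-1},\ldots,x_1$ in turn shows that, for every $y^N$,
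\begin{equation}\label{eq:mean}
\sum_{x^N}P^*(x^N)\Lambda(x^N,y^N)\le1.
\end{equation}

Since $\pi K=\pi$ and $\pi(s)>0$, the state $s$ is recurrent for $K$. Under $P^*$, the triples $(S_{t-1},X_t,Y_t)$ with $t>m_s$ thus form an irreducible chain on the set of values that they can take. By the strong law, $\frac1N\log\Lambda(X^N,Y^N)$ converges almost surely to a constant. These random variables are uniformly bounded and have means $J_N(P^*)\to\rho$, so the constant is $\rho$.

Fix $\gamma$ with $R<\gamma<\rho$, and draw $\lceil2^{NR}\rceil$ codewords independently from $P^*$. The decoder looks for a unique codeword with $\Lambda>2^{N\gamma}$. The transmitted codeword passes this test with probability tending to $1$. Every other codeword is independent of $Y^N$, so by \eqref{eq:mean} and Markov's inequality it passes with probability at most $2^{-N\gamma}$. The error probability, averaged over codes, is at most $o(1)+2^{N(R-\gamma)}\to0$. Hence $C\ge\rho$.

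\section{Conclusions and Future Work}\label{sec:conc}

For finite-alphabet input-driven FSCs with a fixed, known initial state, the lower bound of \cite{RK} was proved by trapping both of its forms between the finite-horizon optimum and the performance of one explicit input. That input sends a fixed word and then uses a time-invariant kernel, and the common value is the single-letter maximum \eqref{eq:rho}.

By Theorem~\ref{thm:main}, giving the input more memory cannot improve this bound. A better one must recover part of the terms $I(X_t;Y^N\mid X^{t-1},Y_t)$ dropped in Step~3. Applying the same two averages to objectives that keep a fixed number of future outputs would be a natural next step.

\end{document}
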